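# The best choice of α for the slope components of the regression quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear model with i.i.d. errors, the slope components of all regression α-quantiles estimate the same vector $\beta\in\mathbb R^p$. We ask how good the best of them is. A single regression quantile, with α chosen from the data, can be asymptotically efficient if $p\le2$. For $p\ge4$ this is impossible unless the errors are asymmetric Laplace, and for $p=3$ an integral test decides. For $p=2$, again except for asymmetric Laplace errors, the efficient level must approach 0 or 1, where the slopes are most dispersed.

Under the usual tail behavior, the slope closest to $\beta$ has an error of order $n^{-3/2}$ if $p=1$ and $n^{-1/2}$ if $p\ge3$. If $p=2$, the exponent of the rate is random in the limit. For normal or logistic errors its distribution function is $(2-1/\theta)^2$, $1/2\le\theta\le1$.

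## 1 Introduction

Let the observations follow the model
$$Y_i=\beta_0+x_i^\top\beta+e_i,\qquad i=1,\dots,n,\tag{1.1}$$
with nonrandom covariates $x_i=x_{ni}\in\mathbb R^p$, $p$ fixed, and i.i.d. errors with distribution function $F$ and density $f$. Put $J(u)=f(F^{-1}(u))$. A regression α-quantile of Koenker and Bassett [10] is a minimizer $(b_0,b)$ of
$$\sum_{i=1}^n\big\{\alpha(Y_i-b_0-x_i^\top b)^++(1-\alpha)(Y_i-b_0-x_i^\top b)^-\big\}.\tag{1.2}$$
It is *basic* if it interpolates $p+1$ observations with affinely independent covariates. Basic solutions exist for every α, and they are the ones that the simplex algorithm returns.

Eliminating $b_0$ from (1.2) leaves Jaeckel's dispersion with Hájek's scores. The slope $\hat\beta_n(\alpha)$ is therefore the R-estimator studied by Jurečková [8]. She stresses that it estimates the same $\beta$ for every α, while its dispersion explodes as $\alpha\to0,1$. She also shows that the standardized slope process converges to $p$ independent Brownian bridges on compact subsets of $(0,1)$.

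A fixed level is generally inefficient; for normal errors its efficiency is at most $2/\pi$. The known remedies combine many levels. They include the adaptive L-estimators of Portnoy and Koenker [13], composite and optimally weighted quantile regression [17, 16], and rank regression with estimated scores, recently treated in [15].

We ask instead what can be achieved by *choosing one level*. Let $\mathcal R_n$ be the finite set of slopes of all basic regression α-quantiles, $0<\alpha<1$. A *selection* is a statistic with values in $\mathcal R_n$. Can a selection be efficient? And how small is
$$\Delta_n=\operatorname{dist}(\beta,\mathcal R_n),$$
the error of the level that is best in hindsight? We know of no earlier treatment of either question.

The answers depend on the recurrence or transience of the $p$-dimensional bridge. Our integral test is a version of those of Dvoretzky and Erdős [3] and Spitzer [14]. Hitting probabilities of planar walks on a logarithmic scale go back to Erdős and Taylor [4], and we compute them by Lamperti's method [11].

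The main work is to transfer such properties to regression quantiles at all levels simultaneously. Portnoy's strong approximation [12] concerns compact sets of levels, and Chernozhukov's limit theorems [1] concern finitely many extreme or intermediate levels. For $p=2$, however, $\Delta_n$ is decided by rare visits to $\beta$ at levels polynomially close to 0 or 1. We reach these through two deterministic inequalities between the slopes and the Hájek rank process.

## 2 Selected slopes and their asymptotics

We use the following conditions.

**(X)** $\sum_i x_i=0$, $\ \sum_i x_ix_i^\top=n\mathbf I_p$ and $\max_i|x_i|\le L$, with $L$ independent of $n$.

**(F1)** $f$ is absolutely continuous on $\mathbb R$, positive on $\{0<F<1\}$, and $\mathcal I=\int f'^2/f<\infty$.

**(F2)** $J$ is monotone near 0 and near 1, and $J(u)\ge c(u(1-u))^{\gamma}$ for some $c,\gamma>0$.

**(F3)** $\log J(u)/\log u\to\gamma_0$ and $\log J(1-u)/\log u\to\gamma_1$ as $u\downarrow0$, where $1/2<\gamma_0,\gamma_1<\infty$.

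By equivariance, the two identities in (X) are only a normalization. The normal and logistic laws satisfy (F1)–(F3) with $\gamma_j=1$, and Student's $t_\nu$ satisfies them with $\gamma_j=1+1/\nu$.

Under (F1), $J$ is absolutely continuous, $J(0)=J(1)=0$ and $\int_0^1J'^2=\mathcal I$. The Cauchy–Schwarz inequality then gives
$$J(u)+J(1-u)=o(\sqrt u),\qquad u\downarrow0.\tag{2.1}$$
An estimator $T_n$ is *efficient* if
$$\sqrt n(T_n-\beta)=-\mathcal I^{-1}n^{-1/2}\sum_i x_i(f'/f)(e_i)+o_p(1).$$
Such estimators exist under (X) and (F1), for instance by Le Cam's one-step construction.

We need the following representation of Gutenbrunner and Jurečková [6], valid under (X) and (F1). For every $\varepsilon>0$ and any choice of solutions,
$$\sup_{\varepsilon\le\alpha\le1-\varepsilon}\Big|\sqrt n(\hat\beta_n(\alpha)-\beta)-\frac{1}{\sqrt n\,J(\alpha)}\sum_ix_i1\{F(e_i)>\alpha\}\Big|\xrightarrow{p}0 .$$
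Consequently, on compact subsets of $(0,1)$ and jointly for an efficient $T_n$,
$$\sqrt n(\hat\beta_n(\cdot)-\beta)\xrightarrow{\mathcal D}Z=\frac BJ,\qquad \sqrt n(T_n-\beta)\xrightarrow{\mathcal D}G=\mathcal I^{-1}\int_0^1J'\,dB,\tag{2.2}$$
where $B$ is a $p$-dimensional Brownian bridge.

The law $F$ is *asymmetric Laplace* exactly when $J$ is linear on $[0,\tau]$ and on $[\tau,1]$ for some τ. In that case $Z(\tau)=G$, so the fixed level τ is efficient. Denote
$$H_p=\int_0^1\frac{J(u)^{p-2}}{(u(1-u))^{p/2}}\,du .$$

**Theorem 2.1.** *Assume (X), (F1) and (F2), and let $T_n$ be efficient.*

*(i) If $H_p=\infty$, then for every $M<\infty$*
$$\sup_{|t|\le M}\sqrt n\operatorname{dist}(\beta+n^{-1/2}t,\mathcal R_n)\xrightarrow{p}0 .$$

*(ii) If $H_p<\infty$, then*
$$\sqrt n\,\Delta_n\xrightarrow{\mathcal D}\min_{0<\alpha<1}|Z(\alpha)|,\qquad \sqrt n\operatorname{dist}(T_n,\mathcal R_n)\xrightarrow{\mathcal D}D=\min_{0<\alpha<1}|Z(\alpha)-G| .$$
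*The first limit is a.s. positive. So is $D$, unless $F$ is asymmetric Laplace.*

*(iii) If $p\ge2$ and $F$ is not asymmetric Laplace, the level $\hat\alpha_n$ of any efficient selection satisfies $\hat\alpha_n(1-\hat\alpha_n)\xrightarrow{p}0$.*

**Proof.** See Section 3.

The next theorem gives the size of $\Delta_n$ in dimensions one and two.

**Theorem 2.2.** *Assume (X) and (F1).*

*(i) If $p=1$, then both $n^{3/2}\Delta_n$ and its reciprocal are $O_p(1)$.*

*(ii) If $p=2$ and (F3) holds, then $-\log\Delta_n/\log n\xrightarrow{\mathcal D}\Theta$, where*
$$P(\Theta\le\theta)=\prod_{j=0}^1\Big(\frac{\gamma_j(2\theta-1)}{\gamma_j+\theta-1}\Big)^{1/(2\gamma_j-1)},\qquad\tfrac12\le\theta\le1.\tag{2.3}$$

*(iii) If $p=2$ and the errors are normal, then (ii) remains true with $\Delta_n$ replaced by the observable distance from the least squares slope to $\mathcal R_n$. In this case $P(\Theta\le\theta)=(2-1/\theta)^2$.*

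**Proof.** See Section 3.

The law (2.3) does not depend on the design. Our first question has the following answer.

**Corollary 2.1.** *Under the conditions of Theorem 2.1, an efficient selection exists if and only if $H_p=\infty$ or $F$ is asymmetric Laplace. Always $H_1=H_2=\infty$ and $H_p<\infty$ for $p\ge4$, while both cases occur for $p=3$.*

*If $H_p<\infty$ and $T_n$ is regression equivariant, every equivariant selection $\tilde\beta_n$ satisfies*
$$\liminf_{n\to\infty}nE|\tilde\beta_n-\beta|^2\ge p/\mathcal I+ED^2 .$$
*For the point of $\mathcal R_n$ nearest to $T_n$, the right side is the second moment of every limit law of $\sqrt n(\tilde\beta_n-\beta)$.*

Our efficient selection uses an efficient pilot estimator, so the corollary describes what a choice of α can achieve and offers no computational shortcut. Theorem 2.1(i) is also a warning. With one or two regressors, any desired value within $O(n^{-1/2})$ of $\beta$ can be reproduced to first order by a suitable choice of α.

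## 3 Proofs

We take $\beta_0=0$ and $\beta=0$. The letters $c,C$ denote positive constants independent of $n$, and $n$ is large. Statements about high levels follow from those about low levels by changing the sign of the errors.

### Auxiliary results

Let $e_{(1)}<\dots<e_{(n)}$ be the ordered errors, let $U_k=F(e_{(k)})$, and let $z_k$ be the covariate belonging to $e_{(k)}$. Then $(z_k)$ is a uniform random permutation of $(x_i)$, independent of the order statistics. Put
$$S_k=z_1+\dots+z_k,\qquad N_k=N_k(h)=\#\{i:e_{(k)}\le e_i\le e_{(k)}+h\}.$$
Up to sign and scale, $S_k$ is the Hájek process at $\alpha=k/n$.

By the subgradient condition, $(b_0,b)$ minimizes (1.2) if and only if there are $w_i\in[0,1]$ with
$$\sum w_i=n\alpha,\qquad\sum w_iz_i=0,\qquad w_i=\begin{cases}1,&e_{(i)}<b_0+z_i^\top b,\\0,&e_{(i)}>b_0+z_i^\top b.\end{cases}\tag{3.1}$$

**Lemma 3.1.** *(a) Suppose a basic regression α-quantile has $|b|\le\delta$. Then, with $h=2L\delta$, some $k\le n\alpha+1$ satisfies*
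$$N_k\ge2\quad\text{and}\quad|S_k|\le LN_k.\tag{3.2}$$

*(b) Let $1\le m\le\min(k,n-k)$, $\lambda>0$ and $d_j=z_{k+j}-z_{k+1-j}$. Suppose that $|S_k|\le\lambda m/2$ and*
$$\sum_{j=1}^m(v^\top d_j)^+\ge\lambda m\quad\text{for all unit vectors }v.\tag{3.3}$$
*Then every regression $(k/n)$-quantile has $|b|\le2g/\lambda$, where $g=e_{(k+m)}-e_{(k+1-m)}$.*

**Proof.** (a) The indices with $|e_{(i)}-b_0|\le L\delta$ form a block $k,\dots,k+N-1$. It contains the interpolated observations, so $2\le N\le N_k$. In (3.1), $w_i=1$ before the block and $w_i=0$ after it. Hence $k-1\le n\alpha$ and
$$S_k=(1-w_k)z_k-\sum_{k<i<k+N}w_iz_i.$$

(b) Put $r_i=e_{(i)}-z_i^\top b$. For $\alpha=k/n$, the minimum of (1.2) over $b_0$ equals $\alpha\sum e_i$ minus the sum of the $k$ smallest $r_i$. At a solution, the latter sum is thus at least its value at $b=0$. Starting from the index set $\{1,\dots,k\}$, exchange $k+1-j$ for $k+j$ whenever this lowers the sum. We obtain
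$$\sum_{i\le k}e_{(i)}\le\sum_{i\le k}r_i-\sum_{j\le m}(r_{k+1-j}-r_{k+j})^+ .$$
Therefore $0\le-S_k^\top b-\sum_j(d_j^\top b)^++mg\le-\lambda m|b|/2+mg$. □

**Lemma 3.2.** *There are $\lambda,\varepsilon_0>0$ with the following properties.*

*(a) Let $d_1,\dots,d_m$ be the differences $z_i-z_{i'}$ over $m\le\varepsilon_0n$ prescribed disjoint pairs of positions. Then (3.3) fails with probability at most $Ce^{-cm}$.*

*(b) $P(|S_k|\le r)\le C(r/\sqrt k)^p$ for $r\ge1$ and $1\le k\le3n/4$.*

*(c) If $p\ge3$, then $P(\min_{m\le k\le2m}|S_k|\le r)\le C(r/\sqrt m)^{p-2}$ for $r\ge1$ and $1\le m\le n/4$.*

**Proof.** (a) Choose $\varepsilon_0\le1/4$ so small that removing any $2\varepsilon_0n$ or fewer covariates leaves a population with covariance at least $\mathbf I_p/2$. Given the earlier pairs, $v^\top d_j$ is symmetric, is bounded by $2L$, and has second moment at least 1. Its positive part therefore has conditional mean at least $1/(4L)$. Azuma's inequality and a finite net of the unit sphere give (a) with $\lambda=1/(16L)$.

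(b) We may assume $r\ge L$. Use the pairs $(j,k+j)$ for $j\le m=\min(k,\lfloor\varepsilon_0n\rfloor)$. Given the unordered pairs and all other $z_i$, the vector $S_k$ is a constant plus $\frac12\sum\pm d_j$, with independent fair signs. By (a) and Cauchy–Schwarz, $\sum d_jd_j^\top\ge\lambda^2m\mathbf I_p$ except with probability $Ce^{-cm}$.

Esseen's inequality [5] states that
$$\sup_yP(|X-y|\le r)\le Cr^p\int_{|t|\le1/r}|Ee^{it^\top X}|\,dt .$$
Since $|\cos s|\le e^{-s^2/2}$ for $|s|\le1$, it bounds the conditional probability by $Cr^pm^{-p/2}$. Finally, $m\ge ck$.

(c) We may assume $r\le\sqrt m$. Let τ be the first $k\ge m$ with $|S_k|\le r$. On $\{\tau\le2m\}$, given the past, $S_{\tau+j}$ has mean $(1-j/(n-\tau))S_\tau$ and total variance at most $jL^2$. For $0\le j\le r^2$ it thus satisfies $|S_{\tau+j}|\le3Lr$ with conditional probability at least $3/4$. By (b),
$$\tfrac34r^2P(\tau\le2m)\le\sum_{k=m}^{3m}P(|S_k|\le3Lr)\le Cm(r/\sqrt m)^p.\qquad\square$$

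We next bound $N_k$. Given $e_{(k)}$, the variable $N_k-1$ is binomial with mean
$$\mu_k=(n-k)\frac{F(e_{(k)}+h)-U_k}{1-U_k}.$$
Let $\omega(h)=\sup_y\int_y^{y+h}f'^2/f$, which tends to 0 with $h$. Cauchy–Schwarz applied to $(\sqrt f)'$ gives $f(y+s)\le2f(y)+s\omega(s)/2$. Hence
$$\mu_k\le8nhJ(U_k)+nh^2\omega(h)\qquad\text{if }U_k\le3/4.\tag{3.4}$$
By Chernoff's bound,
$$P(N_k\ge1+2\mu_k+s\mid e_{(k)})\le e^{-s}.\tag{3.5}$$

Hoeffding's inequality for sampling without replacement [7] shows that, with probability tending to one, for all $k$
$$|S_k|\le\sqrt{k\wedge(n-k)}\,\log n,\qquad\Big\|\sum_{i\le k}z_iz_i^\top-k\mathbf I_p\Big\|\le\sqrt n\log n.\tag{3.6}$$
Finally, $X_k=nS_k/(n-k)$, $k\le n/2+1$, is a martingale with the bounded increments
$$X_{k+1}-X_k=\sigma_k\Big(z_{k+1}+\frac{S_k}{n-k}\Big),\qquad\sigma_k=\frac n{n-k-1}.\tag{3.7}$$

### Proof of Theorem 2.1

Let $W$ be Brownian motion in $\mathbb R^p$. Since $J'\in L^2$, the Cameron–Martin theorem shows that $B-tJ$ and $W$ have equivalent laws on $[0,s]$, for every $t\in\mathbb R^p$ and $s<1$.

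**Part (i).** Suppose that the integral $H_p$ diverges at 0. We claim that
$$\liminf_{u\downarrow0}|W(u)|/J(u)=0\quad\text{a.s.}\tag{3.8}$$
For $p=1$ this holds because the zeros of $W$ accumulate at 0. For $p\ge2$, fix $\eta>0$ and put
$$A_j=\Big\{\min_{2^{-j}\le u\le2^{1-j}}|W(u)|\le\eta J(2^{-j})\Big\},\qquad r_j=\eta2^{j/2}J(2^{-j})\to0 .$$
Let $\kappa(r)=1/\log(1/r)$ if $p=2$, and $\kappa(r)=r^{p-2}$ if $p\ge3$. Brownian motion started in a small ball of radius $r$ spends there an expected time of exact order $r^p/\kappa(r)$ during one time unit. Comparing expected occupation times and scaling gives the standard estimates
$$P(A_j)\ge c\kappa(r_j),\qquad P\big(A_j\mid W(u),\,u\le2^{-j-1}\big)\le C\kappa(r_j).$$

Moreover, $\sum\kappa(r_j)=\infty$. For $p=2$ this is because (F2) gives $\log(1/r_j)\le Cj$. For $p\ge3$ it follows from the monotonicity of $J$ and the divergence of the integral.

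As $P(A_i\cap A_j)\le CP(A_i)P(A_j)$ for $|i-j|\ge2$, the Kochen–Stone lemma [9] shows that infinitely many $A_j$ occur with positive probability. By Blumenthal's law this probability is one, and (3.8) follows.

Applying (3.8) to $B-tJ$ for all rational $t$, we see that the range of $Z$ is a.s. dense in $\mathbb R^p$. Take a finite η-net of $\{|t|\le M\}$. For small ε, the set $Z([\varepsilon,1-\varepsilon])$ comes closer than η to all points of the net with probability greater than $1-\eta$. Now (2.2) gives (i).

**Part (iii).** For $p\ge2$, Brownian motion a.s. does not return to 0. Hence, for each fixed $t$, $Z$ a.s. avoids $t$ on $(0,1)$.

Let $A=[s,s']\subset(0,1)$. Given $B|_A$, the vector $G$ is normal with a scalar covariance matrix. This matrix vanishes only if $J$ is linear on $[0,s]$ and on $[s',1]$. If it does not vanish, the joint law of $(B|_A,G)$ is absolutely continuous with respect to the product of its marginals, and so $G\notin Z(A)$ a.s.

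When $F$ is not asymmetric Laplace, every level has such a neighborhood $A$. Thus $\min_{\varepsilon\le\alpha\le1-\varepsilon}|Z(\alpha)-G|>0$ a.s. for every ε. Together with (2.2), this proves (iii).

**Part (ii).** Here $p\ge3$, since $H_2=\infty$ trivially and $H_1=\infty$ by (2.1). We show that for every $M$
$$\lim_{\varepsilon\downarrow0}\limsup_nP\big(\text{some basic solution with }\alpha\notin[\varepsilon,1-\varepsilon]\text{ has }\sqrt n|b|\le M\big)=0.\tag{3.9}$$
By Lemma 3.1(a) and symmetry, it suffices to exclude (3.2) for $k\le2\varepsilon n$, with $h=2LM/\sqrt n$.

Fix an integer $K$. For $k\le K$ we have $U_k=O_p(1/n)$, so (2.1) and (3.4) give $\mu_k\xrightarrow{p}0$. Thus $P(N_k\ge2)\to0$.

For $K<k\le2\varepsilon n$, use $P(U_k>2k/n)\le e^{-k/4}$, the monotonicity of $J$, (3.4) and (3.5). Outside an event of probability at most $\sum_{k>K}(e^{-k/4}+e^{-k^{1/4}})$, all these $k$ satisfy
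$$N_k\le C\big(\sqrt nJ(2k/n)+k^{1/4}\big).$$
Apply Lemma 3.2(c) to the blocks $[m,2m]$ with $m=2^jK\le2\varepsilon n$. The remaining probability of (3.2) is at most
$$C\sum_m\Big\{\big(\sqrt{n/m}\,J(4m/n)\big)^{p-2}+m^{-1/4}\Big\}\le C\int_0^{16\varepsilon}\frac{J(u)^{p-2}}{u^{p/2}}\,du+CK^{-1/4}.$$
Letting $n\to\infty$, then $K\to\infty$, and then $\varepsilon\to0$ proves (3.9).

By (3.9) and (2.2), $|Z(\alpha)|\to\infty$ a.s. as $\alpha\to0,1$. Both minima in (ii) are therefore attained, and their positivity follows from the proof of (iii).

The points of $\mathcal R_n$ nearest to 0 and to $T_n$ are $O_p(n^{-1/2})$, by comparison with $\hat\beta_n(1/2)$. By (3.9), their levels lie in $[\varepsilon,1-\varepsilon]$ with probability close to one. The two limits now follow from (2.2), on letting $\varepsilon\to0$. □

### Proof of Theorem 2.2

**Part (i).** Let $\delta=tn^{-3/2}$ and $h=2L\delta$. Since $E(1-U_k)^{-1}=n/(n-k)$, we have $E(N_k-1)\le nh\sup f$. The variables $N_k$ and $S_k$ are independent. By Lemmas 3.1(a) and 3.2(b), the probability that a basic solution with $\alpha\le1/2$ has $|b|\le\delta$ is at most
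$$C\sum_{k\le n/2+1}k^{-1/2}E[N_k;N_k\ge2]\le Ct .$$
By symmetry, $P(\Delta_n\le tn^{-3/2})\le Ct$.

For the upper bound, call $k\le n/2$ a *crossing* if $S_{k-1}S_k\le0$. Call a crossing *good* if also $|z_{k+1}-z_k|\ge1/2$. Let $s_k=\pm1$ be the sign of $X_k$, with $s_k=1$ at zero, and put
$$V_k=\sum_{j\le k}s_{j-1}(X_j-X_{j-1}).$$
The sequence $|X_k|-V_k$ changes only at crossings, and by bounded amounts. Hence the number of crossings is at least $c\max_{k\le n/2}(-V_k)$. By (3.6), (3.7) and the martingale invariance principle, this maximum divided by $\sqrt n$ converges in law to $|N(0,1)|$.

A crossing has $|S_k|\le L$, so by Lemma 3.2(b) the expected number of crossings up to time $m$ is $O(\sqrt m)$. As long as (3.6) holds, the undrawn covariates have variance at least $1/2$. A crossing is then good with conditional probability at least $1/(16L^2)$. The number of good crossings differs from its compensator by $O_p(n^{1/4})$.

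It follows that, with probability as close to one as desired, there are at least $2\varepsilon'\sqrt n$ good crossings in $[\varepsilon n,n/2]$, for suitable $\varepsilon,\varepsilon'>0$. Retain those of the more frequent parity. The retained set depends only on the permutation.

Among the retained indices choose the $k$ with the smallest $U_{k+1}-U_k$. By the exponential representation of uniform spacings, this spacing is $O_p(n^{-3/2})$, while its two neighbors are of exact order $n^{-1}$ in probability. The same holds for the spacings of the errors, because $J$ is bounded away from 0 and ∞ on $[\varepsilon/2,3/4]$.

The line through $(z_k,e_{(k)})$ and $(z_{k+1},e_{(k+1)})$ thus has slope $O_p(n^{-3/2})$. With probability tending to one, it leaves all observations with $i<k$ below it and all with $i>k+1$ above it. Choose $w_{k+1}=0$ and $w_k\in[0,1]$ with $S_{k-1}+w_kz_k=0$. By (3.1), the line is a basic solution for $\alpha=(k-1+w_k)/n$. This proves (i).

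**Part (ii).** We first find the hitting probabilities of the Hájek process.

**Lemma 3.3.** *Let $p=2$, $0<2\rho<a<a'\le1$ and $k_0=\lceil n^a\rceil$. Consider either of the cases*

*(A) $a'\le1-\eta$ with $\eta>0$, $\ k_1=\lceil n^{a'}\rceil$, $\ l=\lceil n^{1-\eta}\rceil$;*

*(B) $a'=1$, $\ k_1=\lfloor n/2\rfloor+1$, $\ l=0$.*

*Let $\mathcal F_k$ be generated by the first $k$ and the last $l$ of the $z_i$. Then*
$$\pi_n=P\Big(\min_{k_0\le k\le k_1}|S_k|\le n^\rho\ \Big|\ \mathcal F_{k_0}\Big)\xrightarrow{p}\frac{a'-a}{a'-2\rho}.$$

**Proof.** Let τ be the first $k\ge k_0$ such that $|S_k|\le n^\rho$, or $k=k_1$, or (3.6) fails at $k$ or at $n-l$. This is a stopping time, and $P(\tau>k_0)\to1$ by Lemma 3.2(b). We work on $\{\tau>k_0\}$.

Let $k_0\le k<\tau$ and $\xi=X_{k+1}-X_k$. Given $\mathcal F_k$, the vector $z_{k+1}$ is uniform on the unrevealed covariates, whose mean is $(S_{n-l}-S_k)/(n-l-k)$. In case (B), (3.7) gives $E(\xi\mid\mathcal F_k)=0$. In case (A), (3.6) and (3.7) give
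$$|X_k|\,|E(\xi\mid\mathcal F_k)|\le Cn^{-\eta}\log^2n.$$
In both cases,
$$E(\xi\xi^\top\mid\mathcal F_k)=\sigma_k^2\mathbf I_2+O(n^{-1/2}\log n).$$

Put $y_k=\log|X_k|$. The function $\log|x|$ is harmonic, ξ is bounded, and $|X_k|>n^\rho$. Taylor's formula therefore yields
$$|E(y_{k+1}-y_k\mid\mathcal F_k)|\le n^{-c}|X_k|^{-2},\qquad E\big((y_{k+1}-y_k)^2\mid\mathcal F_k\big)\ge\tfrac12|X_k|^{-2}.$$
Also $0\le y_k\le2\log n$ up to time τ. Stopped at τ, the sequence $y_k+y_k^2/\log^2n$ is thus a submartingale, and $y_k-y_k^2/\log^2n$ is a supermartingale. Consequently
$$E(y_\tau\mid\mathcal F_{k_0})=y_{k_0}+O(1).$$

By (3.6) and Lemma 3.2(b), $y_{k_0}/\log n\to a/2$ and $y_{k_1}/\log n\to a'/2$ in probability. When (3.6) holds throughout, $y_\tau=\rho\log n+O(1)$ if the ball is hit, and $y_\tau=y_{k_1}$ otherwise. Since $y_\tau/\log n$ is bounded,
$$a/2=\rho\pi_n+(1-\pi_n)a'/2+o_p(1).\qquad\square$$

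Write $S^0_k=S_k$ and $S^1_k=-S_{n-k}$, and use the parametrization $k=n^a$. For $j=0,1$, let $\varphi_j$ be continuous on $[s_j,1-\eta]$ with $0<2\varphi_j(a)<a$. We claim that
$$P\big(|S_k^j|>n^{\varphi_j(a)}\text{ for all }n^{s_j}\le k\le n^{1-\eta},\ j=0,1\big)\to\prod_{j=0}^1\exp\Big(-\int_{s_j}^{1-\eta}\frac{da}{a-2\varphi_j(a)}\Big).\tag{3.10}$$

To see this, bound $\varphi_0$ above and below by step functions. By Lemma 3.3(A) and successive conditioning, a step of height ρ on $[a,a']$ contributes the factor $(a-2\rho)/(a'-2\rho)$ to the probability of no hit. Refining the partition gives the factor $j=0$ in (3.10), even conditionally on the last $l$ covariates. Those covariates determine the event for $j=1$, whose probability is found by symmetry. This proves (3.10).

Now fix $\theta\in(1/2,1)$, and let $\delta=n^{-\theta}$ and $h=2L\delta$. Put
$$\rho_j(a)=1-\theta-\gamma_j(1-a),\qquad a_j=1-(1-\theta)/\gamma_j\in(0,1).$$
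Then $\rho_j(a_j)=0$ and $a-2\rho_j(a)=2\theta-1+(2\gamma_j-1)(1-a)>0$. The quantity
$$\Pi=\prod_j\exp\Big(-\int_{a_j}^1\frac{da}{a-2\rho_j(a)}\Big)=\prod_j\Big(\frac{2\theta-1}{a_j}\Big)^{1/(2\gamma_j-1)}$$
is the right side of (2.3). It tends to 0 as $\theta\downarrow1/2$ and to 1 as $\theta\uparrow1$. It therefore suffices to prove that $P(\Delta_n>\delta)\to\Pi$.

With probability tending to one, all $k\le n/2+1$ satisfy
$$k/(n\log n)\le U_k\le\min\{3/4,\ (k/n)\log n\}.\tag{3.11}$$
When (3.11) holds at $k=n^a$, condition (F3) and (3.4) give, uniformly in $k$,
$$n\delta J(U_k)=n^{\rho_0(a)+o(1)},\qquad\mu_k\le n^{\rho_0(a)+o(1)}+Cn^{1-2\theta}.\tag{3.12}$$

*Lower bound.* If $\Delta_n\le\delta$, then (3.2) or its mirror image holds for some $k\le n/2+1$. Fix a small $\eta>0$.

For $a\le a_0-\eta$, (3.12) gives $\mu_k\le n^{-c}$, and hence $E(N_k^21\{N_k\ge2\}\mid e_{(k)})\le8n^{-c}$. By independence and Lemma 3.2(b), these $k$ contribute a probability of at most $o(1)+Cn^{-c}\sum_{k\le n}1/k$, which tends to 0.

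For the other $k$, (3.5) with $s=2\log n$ shows that $LN_k\le n^{\rho_0(a)^++\eta}$ for all of them, with probability tending to one. By Lemma 3.3, the ranges $|a-a_0|\le\eta$ and $a\ge1-\eta$ contribute $O(\eta)$ in the limit.

To the remaining ranges in both tails apply (3.10) with $\varphi_j=\rho_j+\eta$ and $s_j=a_j+\eta$. Letting $\eta\to0$ gives $\liminf P(\Delta_n>\delta)\ge\Pi$.

*Upper bound.* For $a_0+6\eta\le a\le1-\eta$, put $m=\lceil n^{\rho_0(a)-\eta}\rceil$, so that $n^\eta\le m\le k/2$. Use Lemma 3.2(a), the binomial tail bound and a union bound. With probability tending to one, all these $k$ satisfy (3.3) with the pairs of Lemma 3.1(b), and also $U_{k+m}-U_{k+1-m}\le3m/n$. By (3.11) and (F3), it follows that
$$e_{(k+m)}-e_{(k+1-m)}\le\delta n^{-\eta+o(1)}.$$
If $|S_k|\le n^{\rho_0(a)-2\eta}$ for one such $k$, Lemma 3.1(b) gives $\Delta_n\le\delta$. The same argument applies to the other tail.

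Apply (3.10) with $\varphi_j=\rho_j-2\eta$ and $s_j=a_j+6\eta$, and let $\eta\to0$. We obtain $\limsup P(\Delta_n>\delta)\le\Pi$, which proves (ii).

**Part (iii).** We may take standard normal errors. Put $G_n=n^{-1/2}\sum x_ie_i\sim N(0,\mathbf I_2)$. By equivariance, the distance in question equals $\Delta_n$ computed from the vector $(e_i-n^{-1/2}x_i^\top G_n)_i$. The law $P^*$ of this vector is the law of the errors given $G_n=0$.

For a nondegenerate interval $A$, let $\mathcal H_A$ be generated by the errors outside $A$ together with their indices. Given $\mathcal H_A$, the remaining errors are i.i.d. truncated normal, so $G_n$ has a log-concave conditional law. Its conditional covariance tends in probability to $v\mathbf I_2$, where
$$v=P(e_1\in A)\operatorname{Var}(e_1\mid e_1\in A).$$
Its conditional mean $\nu_n$ converges in law to $\nu\sim N(0,(1-v)\mathbf I_2)$.

Log-concave densities that converge weakly to a continuous density converge uniformly [2, Proposition 2]. By the conditional central limit theorem, the conditional density $g_n$ of $G_n$, which exists with probability tending to one, therefore satisfies
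$$2\pi g_n(0)\xrightarrow{\mathcal D}\Lambda=v^{-1}\exp\{-|\nu|^2/(2v)\}.$$
By Bayes' formula, $2\pi g_n(0)$ is the likelihood ratio of $P^*$ to $P$ on $\mathcal H_A$. Since $E\Lambda=1$, Le Cam's first lemma shows that $P^*$ is contiguous to $P$ on $\mathcal H_A$. Their total variation distance on $\mathcal H_A$ tends to $E(1-\Lambda)^+$, and this tends to 0 as $A\uparrow\mathbb R$.

Fix $y>0$ and $\delta=n^{-\theta}$ with $\theta>1/2$. Write $\{\Delta_n\le\delta\}=E_1\cup E_2$. Here $E_1$ is the event that a basic solution has $|b|\le\delta$ and $|b_0|\le y+1$, and $E_2$ is the same event with $|b_0|>y+1$. Once $L\delta<1$, criterion (3.1) shows that
$$E_1\in\mathcal H_{[y+2,\infty)},\qquad E_2\in\mathcal H_{[-y,y]}.$$

With $P$-probability tending to one, the levels involved in $E_1$ lie in a fixed compact subset of $(0,1)$, on which $Z$ a.s. has no zero. Hence $P(E_1)\to0$ by (2.2), and $P^*(E_1)\to0$ by contiguity. The total variation bound controls $|P^*(E_2)-P(E_2)|$. Letting $n\to\infty$ and then $y\to\infty$ gives $P^*(\Delta_n\le\delta)-P(\Delta_n\le\delta)\to0$. □

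### Proof of Corollary 2.1

If $H_p=\infty$, the point of $\mathcal R_n$ nearest to $T_n$ is efficient by Theorem 2.1(i); ties are broken lexicographically. The asymmetric Laplace case was noted after (2.2), and Theorem 2.1(ii) excludes all other cases.

We have seen that $H_1=H_2=\infty$. Hardy's inequality gives $\int_0^1J^2u^{-2}du\le4\mathcal I$, and likewise at 1. Together with (2.1), this gives $H_p<\infty$ for $p\ge4$.

Under (F3), $H_3<\infty$. On the other hand, take a smooth positive density on $(0,\infty)$ that equals $y/\log^2(1/y)$ near 0 and has a normal right tail. It satisfies (F1) and (F2), and $J(u)\asymp\sqrt u/\log(1/u)$ as $u\downarrow0$. Thus $H_3=\infty$.

For the risk bound we may assume that the limit inferior is finite. Pass to a subsequence attaining it, along which
$$\big(\sqrt n(\tilde\beta_n-T_n),\ \sqrt n(T_n-\beta)\big)\xrightarrow{\mathcal D}(R,G).$$
The law of the first component does not depend on β. Local asymptotic normality and Le Cam's third lemma give
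$$E\big[g(R)\exp\{\mathcal I\,t^\top G-\mathcal I|t|^2/2\}\big]=Eg(R)$$
for all $t$ and all bounded continuous $g$. Hence $R$ and $G$ are independent, and $E|R+G|^2=p/\mathcal I+E|R|^2$. By Theorem 2.1(ii), $|R|$ is stochastically at least $D$, with equality in law for the nearest point. Fatou's lemma completes the proof. □
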